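# Concentration of quadratic forms without independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hanson–Wright inequality is shown to hold for every subgaussian random vector, whatever the dependence between its coordinates. The only change is in the centering: the covariance matrix is replaced by a bounded random matrix, the same for all quadratic forms. The result extends to polynomials of any degree. The method also gives sharp bounds on moment tensors and a central limit theorem with optimal dependence on the dimension.

## 1. Concentration of a quadratic form of a subgaussian random vector

In what follows, $A$ is a real $n\times n$ matrix, $\xi$ is a centered random vector in $\mathbb R^n$ and $g\sim N(0,I_n)$. The object of study is the quadratic form $\xi^TA\xi$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The constants $c,C$ are absolute, and $C_d$ depends only on $d$. We write $U\le_{cx}V$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(V)$ for every real-valued convex function $\Phi$.

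The Gaussian case is the benchmark.

**Proposition 1** (Gaussian chaos [5, Example 2.12]). *For $0\le\lambda<1/(2\|A\|_{op})$,*
$$\log\mathbb E\exp\big(\lambda(g^TAg-\operatorname{tr}A)\big)\le\frac{\lambda^2\|A\|_F^2}{1-2\lambda\|A\|_{op}}.$$
*A random variable whose moment generating function obeys this bound exceeds $2\|A\|_F\sqrt x+2\|A\|_{op}x$ with probability at most $e^{-x}$.*

The Hanson–Wright inequality [9, 15] gives the same tail, up to constants, for independent subgaussian coordinates. See [19] for sharp constants. Bellec improved its variance term under a Bernstein moment assumption. After integration of the tail, his result reads as follows.

**Proposition 2** (Bellec [3]). *Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances $\sigma_i^2$ and $\mathbb E|\xi_i|^{2q}\le\frac12q!\,\sigma_i^2K^{2(q-1)}$ for all integers $q\ge2$. Let $D_\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Then for $p\ge1$,*
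$$\big\|\xi^TA\xi-\mathbb E[\xi^TA\xi]\big\|_{L^p}\le CK\|AD_\sigma\|_F\sqrt p+CK^2\|A\|_{op}\,p.$$

The proofs in [3, 15] use decoupling, and hence independence. This note determines what survives when only the one-dimensional marginals are controlled.

**Assumption 1** (Subgaussian vector). *For some $K>0$ and all $v\in\mathbb R^n$, $\ \mathbb E\exp(v^T\xi)\le\exp(K^2|v|^2/2)$.*

**Example 1.** Let $\xi=\varepsilon g$, where $\varepsilon$ is an independent Bernoulli variable with mean $\delta$. Assumption 1 holds with $K=1$. For $\delta=1/2$, the form $|\xi|^2$ fluctuates at scale $n$, whereas $\|I_n\|_F=\sqrt n$. So the Hanson–Wright inequality fails with any deterministic centering.

**Example 2.** Let $\xi=(g',g'')$ be any coupling of two standard Gaussian vectors. By the Cauchy–Schwarz inequality, Assumption 1 holds with $K=\sqrt2$. Here $g''$ may be an arbitrarily irregular function of $g'$.

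Two-sided bounds for dependent coordinates have therefore required stronger hypotheses, such as convex concentration in Adamczak [1]. Under Assumption 1 alone, Hsu, Kakade and Zhang [10] bound the deviations of a positive semidefinite form above $K^2\operatorname{tr}A$. Diakonikolas, Hopkins, Pensia and Tiegel [8] give sum-of-squares upper bounds for even moments. These bounds are one-sided and do not capture cancellation in an indefinite form.

In Example 1, the inequality is restored by centering at $\operatorname{tr}(A\Sigma)$ with $\Sigma=\varepsilon I_n$. The main result says that a bounded random covariance is the only obstruction, for every subgaussian law.

**Theorem 3.** *There is an absolute constant $c_0\ge2$ with the following property. Let $\xi$ satisfy Assumption 1 and put $L=c_0K$. There is a symmetric random matrix $\Sigma$, a function of $\xi$, such that*
$$0\preceq\Sigma\preceq L^2I_n\ \text{ almost surely},\qquad\mathbb E\Sigma=\mathbb E[\xi\xi^T],$$
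*and*
$$\big(\xi,\ \xi\xi^T-\Sigma\big)\le_{cx}\big(Lg,\ L^2(gg^T-I_n)\big).\tag{1}$$
*In particular, for every matrix $A$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$\xi^TA\xi-\operatorname{tr}(A\Sigma)\le2L^2\|A\|_F\sqrt x+2L^2\|A\|_{op}\,x.\tag{2}$$

The lower tail follows by changing $A$ into $-A$. The correction is small: for an isotropic vector with $K$ of order one, $\|\xi\xi^T\|_F$ has mean $n$, while $\|\Sigma\|_F=O(\sqrt n)$. Since $\Sigma$ does not depend on $A$, (1) also transfers to $\xi$ every moment upper bound for suprema of Gaussian chaoses of order two, and for chaoses with coefficients in a normed space.

The assumption cannot be weakened. For a unit vector $v$ and $A=vv^T$, (2) gives $(v^T\xi)^2\le L^2(1+2\sqrt x+2x)$ with probability at least $1-e^{-x}$. Thus the conclusion characterizes subgaussian vectors among centered ones.

Independent centered multipliers remove the random centering off the diagonal, and they restore the variance term of Proposition 2.

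**Corollary 4.** *Let $\xi$ satisfy Assumption 1. Let $\eta_1,\dots,\eta_n$ be centered, independent of each other and of $\xi$, with $|\eta_i|\le1$ and $\mathbb E\eta_i^2=\sigma_i^2$. Put $\zeta_i=\eta_i\xi_i$. If $A$ has zero diagonal, then for $p\ge1$,*
$$\|\zeta^TA\zeta\|_{L^p}\le CK^2\big(\|AD_\sigma\|_F\sqrt p+\|A\|_{op}\,p\big).$$

In particular, the usual Hanson–Wright inequality for diagonal-free matrices holds for every subgaussian law that is invariant under sign changes of the coordinates. For general subgaussian laws, Bellec's refinement does not survive.

**Example 3.** In Example 1, each marginal $v^T\xi$ with $|v|=1$ satisfies the Bernstein condition with $K=2$ and $\sigma^2=\delta$. Let $\Sigma$ be any random matrix whose operator norm is bounded uniformly in $n$. Draw $A$ independently, with i.i.d. $N(0,n^{-2})$ entries.

Given $(\xi,\Sigma)$, the variable $\xi^TA\xi-\operatorname{tr}(A\Sigma)$ is centered normal, and its variance tends to $\varepsilon$ in probability as $n\to\infty$. So there are deterministic matrices with $\|AD_\sigma\|_F\le2\sqrt\delta$ and $\|A\|_{op}\to0$ for which this variable exceeds $1$ with probability at least $\delta/7$. A bound as in Proposition 2 would give $Ce^{-c/\delta}$, which is smaller when $\delta$ is small.

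Theorem 3 has an analogue in every degree. Let $\kappa=(\kappa_j)_{j\ge2}$ be symmetric tensors, with $\kappa_j$ of order $j$. The Wick powers $P_d(x;\kappa)$ are the symmetric tensors defined by the formal series
$$\sum_{d\ge0}\frac{\langle P_d(x;\kappa),t^{\otimes d}\rangle}{d!}=\exp\Big(t^Tx-\sum_{j\ge2}\frac{\langle\kappa_j,t^{\otimes j}\rangle}{j!}\Big).\tag{3}$$
Thus $P_1=x$ and $P_2=xx^T-\kappa_2$. The choice $\kappa=(I_n,0,0,\dots)$ gives the Hermite tensors $H_d(x)$.

Let $\|\kappa_j\|_{op}$ be the largest operator norm of $\kappa_j$ viewed as an $n^a\times n^{j-a}$ matrix, over $1\le a<j$. For independent subgaussian coordinates the cumulant tensors are diagonal, so these norms are bounded independently of $n$. The next theorem provides random tensors with the same property for every subgaussian vector.

**Theorem 5.** *Let $\xi$ satisfy Assumption 1. Possibly on a larger probability space, there are random symmetric tensors $(\kappa_j)_{j\ge2}$ with $\|\kappa_j\|_{op}\le C_jK^j$ almost surely, such that for every $D\ge1$,*
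$$\big(P_d(\xi;\kappa)\big)_{d\le D}\le_{cx}\big(L^dH_d(g)\big)_{d\le D}.$$

Consequently, the upper bounds of Latała [12] for the moments of Gaussian chaoses apply to $\langle T,P_d(\xi;\kappa)\rangle$ for every tensor $T$. The tensors $\kappa_j$ are not explicit, but they can be eliminated.

**Corollary 6.** *Let $\xi$ satisfy Assumption 1 and let $d\ge2$. Then*
$$\|\mathbb E\,\xi^{\otimes d}\|_F^2\le C_dK^{2d}n^{\lfloor d/2\rfloor}.\tag{4}$$
*Moreover, the $k$-th largest eigenvalue of the form $T\mapsto\mathbb E\langle T,\xi^{\otimes d}\rangle^2$ satisfies*
$$\lambda_k\le C_dK^{2d}\big(1+n^{d-1}/k\big).\tag{5}$$

For $d=2$, (5) says that $\mathbb E(\xi^TA\xi)^2\le CK^4\|A\|_F^2$ on a subspace of codimension at most $n$ in the $n^2$-dimensional space of matrices. The term $n/k$ is attained by $k$ independent blocks distributed as in Example 1. The order in (4) is attained by i.i.d. coordinates with nonzero third moment.

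For comparison, let $\xi'$ be an independent copy of $\xi$. The identity $\|\mathbb E\xi^{\otimes d}\|_F^2=\mathbb E(\xi^T\xi')^d$ and the marginal moment bounds give only $n^{d/2}$ in (4), and $n/\sqrt k$ in (5) for $d=2$. Subexponential marginals do not suffice for (4). For instance, the vector $(g_ig_j)_{i<j\le m}$ has dimension $n=\binom m2$, and its third moment tensor has squared norm $6\binom m3\asymp n^{3/2}$.

The third moment tensor governs the first Edgeworth correction. Hence (4) suggests that sums of subgaussian vectors become Gaussian as fast as if their coordinates were independent. This is true up to a logarithm, in the quadratic Wasserstein distance $W_2$.

**Theorem 7.** *Let $\xi^{(1)},\dots,\xi^{(N)}$ be i.i.d., with covariance $I_n$, and satisfy Assumption 1. Then*
$$W_2\Big(\frac1{\sqrt N}\sum_{k=1}^N\xi^{(k)},\ g\Big)\le CK^2\sqrt{\frac nN}\,\log(2N).$$

The general bounds of Zhai [18] and Bonis [4] are of order at least $n/\sqrt N$. Courtade, Fathi and Pananjady [7] obtain $\sqrt{n/N}$ under a Poincaré inequality. For independent signs the sum lies on a lattice, and the distance is at least $c\sqrt{n/N}$. We do not know whether the logarithm can be removed.

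The proofs rest on two recent results. The first is the convex-order form of Talagrand's comparison theorem, obtained by van Handel [17] from an argument of Liu [14]. The second is a martingale coupling with strongly log-concave conditional laws, which Hua, Song and Tudose [11] used to solve Talagrand's convexity problem. Both are proved in Section 4 in the form needed here. The new point is that the conditional cumulants of this coupling center all polynomials of $\xi$ at once, and that they are bounded independently of the dimension.

## 2. Proof of Theorems 3 and 5

We first set up the coupling. Let $\mathcal C$ be the set of centered probability measures $\nu$ on $\mathbb R^n$ such that
$$\operatorname{Var}_\nu(f)\le\int|\nabla f|^2\,d\nu\tag{6}$$
for all bounded $C^1$ functions $f$ with bounded gradient. As is well known, such a measure has an exponential moment, and (6) extends by truncation to polynomials and to smooth Lipschitz functions. Linear functions give $\operatorname{Cov}(\nu)\preceq I_n$.

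Put $X=\xi/L$, with $c_0$ as in Proposition 8. That proposition gives $X\le_{cx}g$. By Proposition 9, we may realize $X$ together with a random measure $\nu\in\mathcal C$ and a vector $Y$ so that
$$g=X+Y\sim N(0,I_n),\qquad Y\text{ has law }\nu\text{ given }\mathcal F=\sigma(X,\nu).\tag{7}$$

*Proof of Theorem 3.* By (7), $\mathbb E[Y\mid X]=0$ and $0\preceq\mathbb E[YY^T\mid X]\preceq I_n$. Define
$$\Sigma=L^2\big(I_n-\mathbb E[YY^T\mid X]\big).$$
Then $0\preceq\Sigma\preceq L^2I_n$. The cross terms in $(X+Y)(X+Y)^T$ have conditional mean zero, so
$$\mathbb E[Lg\mid X]=\xi,\qquad\mathbb E\big[L^2(gg^T-I_n)\mid X\big]=\xi\xi^T-\Sigma.$$
Taking expectations gives $\mathbb E\Sigma=\mathbb E[\xi\xi^T]$, and the conditional Jensen inequality gives (1). For (2), apply (1) to the convex function $(x,M)\mapsto\exp(\lambda\operatorname{tr}(AM)/L^2)$ and use Proposition 1. ∎

*Proof of Theorem 5.* By homogeneity, assume $L=1$. Let $\chi_j$ be the cumulant tensors of $\nu$. They are $\mathcal F$-measurable, and $\chi_1=0$. Set
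$$\kappa_2=I_n-\chi_2,\qquad\kappa_j=-\chi_j\quad(j\ge3).$$
Proposition 10 gives $\|\kappa_j\|_{op}\le C_j$. As formal series in $t$,
$$\mathbb E\big[e^{t^Tg-|t|^2/2}\mid\mathcal F\big]=\exp\Big(t^TX-\frac{|t|^2}2+\sum_{j\ge2}\frac{\langle\chi_j,t^{\otimes j}\rangle}{j!}\Big).$$
Comparison with (3) shows that $\mathbb E[H_d(g)\mid\mathcal F]=P_d(X;\kappa)$ for all $d$. Jensen's inequality completes the proof. ∎

## 3. Proof of Corollaries 4 and 6 and of Theorem 7

*Proof of Corollary 4.* Let $B=(\eta_ia_{ij}\eta_j)$ and let $\circ$ denote the entrywise product. Then
$$\zeta^TA\zeta=\big[\xi^TB\xi-\operatorname{tr}(B\Sigma)\big]+\eta^T(A\circ\Sigma)\eta.$$
Apply (1) conditionally on $\eta$. Since $\operatorname{tr}B=0$, the $L^p$ norm of the bracket is at most $L^2\|(\eta\circ g)^TA(\eta\circ g)\|_{L^p}$. The variables $\eta_ig_i$ are independent and centered, with variances $\sigma_i^2$. For $q\ge2$,
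$$\mathbb E|\eta_ig_i|^{2q}\le\sigma_i^2(2q-1)!!\le\tfrac12q!\,\sigma_i^2\,4^{q-1}.$$
So Proposition 2 gives the required bound for the bracket.

For the second term, condition on $\xi$. The $\eta_i$ satisfy the assumption of Proposition 2 with $K=1$, and $A\circ\Sigma$ has zero diagonal. Since $|\Sigma_{ij}|\le L^2$, we have $\|(A\circ\Sigma)D_\sigma\|_F\le L^2\|AD_\sigma\|_F$. Since $\Sigma\succeq0$, Schur's inequality gives
$$\|A\circ\Sigma\|_{op}\le\|A\|_{op}\max_i\Sigma_{ii}\le L^2\|A\|_{op}.$$
A second application of Proposition 2 finishes the proof. ∎

*Proof of Corollary 6.* Assume $L=1$ and write $P_a=P_a(\xi;\kappa)$. By Theorem 5, for every tensor $T$ of order $a$,
$$\mathbb E\langle T,P_a\rangle^2\le\mathbb E\langle T,H_a(g)\rangle^2\le a!\,\|T\|_F^2.\tag{8}$$
Multiplying (3) by $\exp(\sum_j\langle\kappa_j,t^{\otimes j}\rangle/j!)$ yields
$$\xi^{\otimes d}=\sum_{b=0}^d\binom db\operatorname{Sym}(P_{d-b}\otimes M_b).\tag{9}$$
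Here $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors, $M_0=1$, and $M_b$ is the sum of $\bigotimes_{B\in\pi}\kappa_{|B|}$ over the partitions $\pi$ of $\{1,\dots,b\}$ with no singleton. In particular $M_1=0$.

An $n\times n^{j-1}$ matrix has rank at most $n$, so $\|\kappa_j\|_F^2\le C_jn$. Each $\pi$ has at most $\lfloor b/2\rfloor$ blocks. Hence, almost surely,
$$\|M_b\|_F^2\le C_bn^{\lfloor b/2\rfloor}.\tag{10}$$
By (8) and the Cauchy–Schwarz inequality, $\|\mathbb E[mP_a]\|_F^2\le a!\,\mathbb Em^2$ for any square-integrable real variable $m$. Summing over the entries $m$ of $M_b$, we get
$$\|\mathbb E[P_a\otimes M_b]\|_F^2\le a!\,\mathbb E\|M_b\|_F^2.$$
Together with (9) and (10), this proves (4).

Let $\Pi$ be the orthogonal projection onto the span of the first $k$ eigenvectors. By (8), $\mathbb E\|\Pi P_d\|_F^2\le d!\,k$. For $b\ge2$, (8) and (10) give
$$\mathbb E\|P_{d-b}\otimes M_b\|_F^2\le C_dn^{d-b+\lfloor b/2\rfloor}\le C_dn^{d-1}.$$
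Therefore $k\lambda_k\le\mathbb E\|\Pi\xi^{\otimes d}\|_F^2\le C_d(k+n^{d-1})$, which is (5). ∎

*Proof of Theorem 7.* Let $\mu$ be the law of $\xi^{(1)}$ and let $\gamma_s=N(0,sI_n)$. Isotropy forces $K\ge1$, so $\delta=L^{-2}\le1/4$. The main step is to show that for every integer $m\ge1$,
$$W_2(\mu^{*m}*\gamma_s,\ \gamma_{s+m})\le\sqrt n\qquad\text{whenever }s\ge m(L^2-1).\tag{11}$$

We first build a Stein kernel for the vector $Y$ in (7), by the argument of [7]. Note that $\mathbb E[YY^T]=(1-\delta)I_n$. Let $h:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be smooth and Lipschitz. Given $\mathcal F$, the vector $Y$ is centered and satisfies (6), so
$$\big|\mathbb E[Y^Th(X,Y)]\big|^2\le(1-\delta)n\ \mathbb E\|\nabla_yh(X,Y)\|_F^2.$$
The Riesz representation theorem gives a random matrix $\tau$ such that, for all such $h$,
$$\mathbb E[Y^Th(X,Y)]=\mathbb E\langle\tau,\nabla_yh(X,Y)\rangle,\qquad\mathbb E\|\tau\|_F^2\le(1-\delta)n.\tag{12}$$
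Linear maps $h$ show that $\mathbb E\tau=(1-\delta)I_n$. Thus $\mathbb E\|\tau-\mathbb E\tau\|_F^2\le\delta(1-\delta)n$.

Take $m$ independent copies $(X_k,Y_k,\tau_k)$ and an independent $Z\sim\gamma_1$. Put
$$a^2=m(1-\delta),\qquad R=a^2I_n-\sum_k\tau_k,$$
so that $\mathbb E|RZ|^2=\mathbb E\|R\|_F^2\le a^2\delta n$. In the spirit of [13], interpolate by
$$U_\theta=\sum_{k=1}^m(X_k+Y_k\cos\theta)+aZ\sin\theta,\qquad0\le\theta\le\pi/2.$$
For $f\in C_c^\infty(\mathbb R^n)$, (12) and Gaussian integration by parts in $Z$ give
$$\frac d{d\theta}\mathbb Ef(U_\theta)=\sin\theta\cos\theta\ \mathbb E\langle R,\nabla^2f(U_\theta)\rangle=\frac{\cos\theta}a\,\mathbb E\big[\nabla f(U_\theta)^TRZ\big].$$
So the laws of $U_\theta$ solve a continuity equation with velocity $a^{-1}\cos\theta\,\mathbb E[RZ\mid U_\theta]$, whose $L^2$ norm is at most $\sqrt{\delta n}\cos\theta$. The $W_2$ distance between the endpoints is at most the integral of this norm [2, Theorem 8.3.1]. Hence
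$$W_2(U_0,U_{\pi/2})\le\sqrt{\delta n}.$$
By (7), $LU_0\sim\gamma_{mL^2}$, while $LU_{\pi/2}\sim\mu^{*m}*\gamma_{m(L^2-1)}$. Since $L\sqrt\delta=1$, and convolution with a common measure does not increase $W_2$, (11) follows.

As in [18], we now let the Gaussian part absorb the summands, here in growing blocks. Define
$$s_0=L^2,\qquad s_{j+1}=\min\big(s_j+\lfloor s_j/L^2\rfloor,\ N+L^2\big).$$
Before the last step, $s_{j+1}\ge s_j(1+1/(2L^2))$. So the value $N+L^2$ is reached after $J\le1+4L^2\log(1+N)$ steps.

By (11), consecutive measures in the sequence $\mu^{*(N+L^2-s_j)}*\gamma_{s_j}$ are at distance at most $\sqrt n$. The first is within $L\sqrt n$ of $\mu^{*N}$, and the last is within $L\sqrt n$ of $\gamma_N$. Therefore $W_2(\mu^{*N},\gamma_N)\le(J+2L)\sqrt n$. It remains to divide by $\sqrt N$. ∎

## 4. Technical lemmas: Gaussian couplings and bounds on cumulants

Talagrand's comparison theorem, a consequence of the majorizing measure theorem [16], states that there is an absolute constant $c_0$ such that, under Assumption 1,
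$$\mathbb E\max_{t\in S}t^T\xi\le c_0K\,\mathbb E\max_{t\in S}t^Tg\tag{13}$$
in every dimension and for every finite set $S$. We may take $c_0\ge2$.

**Proposition 8** (Liu [14], van Handel [17]). *Under Assumption 1, $\xi\le_{cx}c_0Kg$.*

*Proof.* By monotone convergence, it suffices to consider $\Phi(x)=\max_{j\le m}(t_j^Tx+b_j)$. Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent copies of $\xi$. Their concatenation satisfies Assumption 1 with the same $K$.

Group the sequences $(j_1,\dots,j_N)\in\{1,\dots,m\}^N$ by the number of occurrences of each index. There are at most $(N+1)^m$ groups, and on each group $\omega$ the sum $b_\omega=\sum_kb_{j_k}$ is constant. Thus
$$\sum_{k=1}^N\Phi(\xi^{(k)})=\max_\omega(F_\omega+b_\omega),\qquad F_\omega=\max_{(j_k)\in\omega}\sum_kt_{j_k}^T\xi^{(k)}.$$
The $k$-th Doob martingale difference of $F_\omega$ is bounded in absolute value by $\max_j|t_j|\,(|\xi^{(k)}|+\mathbb E|\xi|)$. This bound is subgaussian and independent of the past. Hence $F_\omega-\mathbb EF_\omega$ is subgaussian with variance proxy $O(N)$, uniformly in $\omega$, where the constant may depend on $\Phi$, $n$ and $K$. The subgaussian maximal inequality and then (13) give
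$$N\,\mathbb E\Phi(\xi)\le\max_\omega(\mathbb EF_\omega+b_\omega)+O\big(\sqrt{N\log N}\big)\le N\,\mathbb E\Phi(c_0Kg)+O\big(\sqrt{N\log N}\big).$$
Divide by $N$ and let $N\to\infty$. ∎

**Proposition 9** (after Hua, Song and Tudose [11]). *If $X\le_{cx}g$, then $X$ can be realized jointly with a random measure $\nu\in\mathcal C$ so that, for every bounded Lipschitz function $f$,*
$$\mathbb E\int f(X+y)\,\nu(dy)=\mathbb Ef(g).\tag{14}$$

*Proof.* The hypothesis implies $\mathbb EX=0$. Suppose first that $X$ takes finitely many values $x_1,\dots,x_m$, with probabilities $p_j>0$, and that $X/\theta\le_{cx}g$ for some $\theta\in(0,1)$. For $u_j\in\mathbb R$ and $v_j\in\mathbb R^n$, set
$$\phi(z)=\log\sum_jp_je^{u_j+v_j^Tz},\qquad\Psi(u,v)=\mathbb E\phi(g)-\sum_jp_j(u_j+v_j^Tx_j).$$
We claim that $\Psi$ attains its infimum. It is unchanged when the same pair is added to all the $(u_j,v_j)$. So we may restrict it to the subspace where $\sum_jp_ju_j=0$ and $\sum_jp_jv_j=0$. There the function $\ell(z)=\max_j(u_j+v_j^Tz)$ is nonnegative, and
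$$\sum_jp_j(u_j+v_j^Tx_j)=\theta\sum_jp_j(u_j+v_j^Tx_j/\theta)\le\theta\,\mathbb E\ell(X/\theta)\le\theta\,\mathbb E\ell(g).$$
Since $\phi\ge\ell+\log\min_jp_j$, it follows that
$$\Psi(u,v)\ge(1-\theta)\,\mathbb E\ell(g)+\log\min_jp_j.$$
The map $(u,v)\mapsto\mathbb E\ell(g)$ is continuous and positively homogeneous. If it vanishes at a point of the subspace, then the affine functions $u_j+v_j^Tz$ are nonpositive with weighted mean zero, so they all vanish. Hence $\Psi$ is coercive on the subspace, which proves the claim.

At a minimizer, put $w_j(z)=\exp(u_j+v_j^Tz-\phi(z))$. Differentiation under the expectation is justified by $0\le p_jw_j\le1$, and it gives
$$\mathbb Ew_j(g)=1,\qquad\mathbb E[g\,w_j(g)]=x_j.$$
So the measure with density $w_j$ with respect to $N(0,I_n)$ is a probability measure with mean $x_j$. Since $\phi$ is convex, its Lebesgue density is $e^{-V}$ with $\nabla^2V\succeq I_n$. By the Brascamp–Lieb inequality [6], it satisfies (6). Let $\nu_j\in\mathcal C$ be its translate by $-x_j$, and put $\nu=\nu_j$ on $\{X=x_j\}$. Then (14) holds because $\sum_jp_jw_j=1$.

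In the general case, choose finite $\sigma$-fields $\mathcal G_k$ increasing to $\sigma(X)$. For $k\ge2$, the first part applies to $X_k=(1-1/k)\mathbb E[X\mid\mathcal G_k]$ and yields random measures $\nu^{(k)}\in\mathcal C$. Also $X_k\to X$ in $L^1$.

The set $\mathcal C$ is weakly compact. Indeed, its second moments are bounded by $n$, so it is tight and its limit points are centered, and (6) passes to weak limits. A subsequence of $(X_k,\nu^{(k)})$ therefore converges in law to a pair $(X,\nu)$ with $\nu\in\mathcal C$. The map $(x,\nu)\mapsto\int f(x+y)\,\nu(dy)$ is bounded and continuous, so (14) passes to the limit. ∎

**Proposition 10.** *The cumulant tensors of any $\nu\in\mathcal C$ satisfy $\|\chi_j\|_{op}\le C_j$ for all $j\ge2$.*

*Proof.* Let $Y\sim\nu$, let $\Lambda(t)=\log\mathbb Ee^{t^TY}$ near the origin, and put $Q_a=P_a(Y;\chi)$. By (3), $\mathbb EQ_a=0$ for $a\ge1$. Also, for a symmetric tensor $T$ with slices $T_1,\dots,T_n$,
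$$\partial_{y_i}\langle T,P_a(y;\chi)\rangle=a\,\langle T_i,P_{a-1}(y;\chi)\rangle.$$
Applying (6) $a$ times gives
$$\mathbb E\langle T,Q_a\rangle^2\le(a!)^2\|T\|_F^2.$$
By symmetrization, this holds for every tensor $T$ of order $a$. Thus for $a,b\ge1$, the $n^a\times n^b$ matrix $\mathbb E[Q_a\otimes Q_b]$ has operator norm at most $a!\,b!$.

These matrices have the generating function
$$\mathbb E\,e^{s^TY-\Lambda(s)}e^{t^TY-\Lambda(t)}=\exp\big(\Lambda(s+t)-\Lambda(s)-\Lambda(t)\big).$$
Differentiating at the origin gives
$$\mathbb E[Q_a\otimes Q_b]=\sum_\pi\ \bigotimes_{B\in\pi}\chi_{|B|}.$$
The sum is over the partitions of $\{1,\dots,a+b\}$ in which every block meets both $\{1,\dots,a\}$ and its complement. The factor $\chi_{|B|}$ carries the indices in $B$.

The partition with one block contributes $\chi_{a+b}$. Up to a permutation of rows and columns, every other term is a Kronecker product of cumulants of lower order, each viewed as a matrix with at least one row index and one column index. Its operator norm is at most $\prod_B\|\chi_{|B|}\|_{op}$. The result follows by induction on $j=a+b$, starting from $\|\chi_2\|_{op}\le1$. ∎
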